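# SUPPORT LOCALITY: THE OPTIMAL LEARNING CURVE OF TEST-TIME ADAPTATION WITH MANY CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Test-time adaptation (TTA) estimates class-specific statistics from unlabeled data. A basic question is how much accuracy any method can obtain from a given amount of such data. We answer it for many classes that shift independently according to a general known law. Our main tool is a finite-sample principle that we call *support locality*. With C equiprobable classes and N samples, the Bayes log-loss on the mixed target set equals the log-loss of the same predictor run on each class separately, up to log(1+N/C) nats per sample. In one direction the total error is only O(log N). The principle holds for every shift law and every dimension, and it extends to accuracy. From it we derive the exact limiting optimal accuracy for $N=C^{1+o(1)}$. This accuracy maximizes the area between two curves: the information gained from labeled samples and the quantile function of the frozen classifier's log-loss. For a frozen classifier that reports only a noisy label, accuracy jumps at an explicit threshold, which can lie far below or far above the class-coverage scale C log C. For Gaussian prototypes, an unknown global shift costs nothing, and a polynomial-time rule is optimal whenever a scalar equation has a unique positive solution.

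## 1 INTRODUCTION

A frozen classifier can be adapted with global target statistics, such as the feature mean, or with class-specific ones, such as prototypes. The EXACT paper (Anonymous, 2026) observes that the first kind predicts better on small target sets and the second on large ones. It switches between them at the coupon-collector time $CH_C\approx C\log C$. Its authors note that this reference does not locate the accuracy crossover, and their prototype-error bound contains assignment terms that need not vanish. The underlying question is left open: *what accuracy can N unlabeled samples support, and when do class-specific statistics begin to help?*

The difficulty is that the classes are coupled. A prototype depends on which samples are assigned to it, and each assignment depends on all the other prototypes. We show that this coupling has little effect on the information available. The C-class problem reduces to a problem about the samples of one class, and that problem can be solved without a parametric model.

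We obtain three results.

- **Support locality.** For arbitrary independent class shifts, we bound the optimal log-loss and accuracy from both sides by one-class quantities (Theorem 1).
- **The optimal learning curve.** We compute the limiting optimal accuracy for shift families whose labeled learning curve obeys a law of large numbers (Theorem 2).
- **Prototype adaptation.** For Gaussian prototypes, we give the sharp support threshold, show that recentering loses nothing, and analyze an efficient rule (Theorems 3 and 4).

## 2 RELATED WORK

**Theory of Test-Time Adaptation.** EXACT analyzes sampling error and class coverage. Zhou et al. (2026) bound recovery times in a proxy-gradient oracle model. Our converse applies to every measurable prediction rule and is asymptotically attained.

**Unlabeled Data in Mixture Models.** Castelli & Cover (1996) compare the value of labeled and unlabeled samples. Exact Bayes risks are known for two Gaussian classes with partial or uncertain labels (Lelarge & Miolane, 2019; Leger & Couillet, 2024). For many Gaussian clusters, Lesieur et al. (2016) predict the recovery threshold, and Banks et al. (2018) and Even et al. (2024) locate it up to constants. Chen & Yang (2026) obtain sharp error exponents for a slowly growing number of clusters. Theorems 1 and 2 require no Gaussian structure.

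**Planted Structures.** The closest work is Wang & Hu (2026). They show that a multivariate mutual information governs planted matching, where each object appears once in each of several known views. They identify the matchable groups of views with the info-clusters of Chan et al. (2016). Our maximization over partitions in Appendix A.3 has the same character. Theorem 1 differs in being a finite-sample comparison of posteriors with no margin condition. Theorem 2 solves the maximization for growing classes in the presence of a frozen classifier. Lee et al. (2025) give a general recovery curve for planted subgraphs.

**Borrowed Ideas.** Comparing the truth with a posterior sample is the standard Nishimori, or planting, argument. Our ordering argument follows the greedy description of the Lovász extension (Lovász, 1983). The area rule resembles the Maxwell construction of coding theory (Méasson et al., 2008).

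## 3 METHOD

### 3.1 Problem Setup and Overview

Class $c\in[C]$ has probability $p_c$ and a target parameter $\theta_c\sim\Pi_c$. The parameters are independent, with joint law $\Pi$. The laws $\Pi_c$ are arbitrary and encode what the source model says about each class. Given $\theta$, the pairs $(x_i,y_i)$, $i\le N$, are i.i.d. with density $p_y\,h(x\mid\theta_y)$. All spaces are standard Borel.

A prediction rule knows this model and observes only $x=(x_1,\dots,x_N)$. Let $\mathrm{Acc}^*_N$ be the largest achievable expected fraction of correct labels. By exchangeability, it is also the optimal online accuracy on the Nth arrival, and it is nondecreasing in N.

For an index set S and a labeling $u\in[C]^S$, define

$$f(x_S,u)=\int\prod_{i\in S}p_{u_i}h(x_i\mid\theta_{u_i})\,\Pi(d\theta),\qquad f(x_S)=\sum_u f(x_S,u).\tag{1}$$

Then $f(u\mid x_S)=f(x_S,u)/f(x_S)$ is the posterior of a learner who has seen only $x_S$. Let $B_c=\{i:y_i=c\}$ and $N_c=|B_c|$. We call $f(\cdot\mid x_{B_c})$ the *local posterior*. It uses the samples of class c without being told that they share a class.

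### 3.2 Support Locality

The optimal and local log-losses are

$$\mathcal L^*=\mathbb E[-\log f(y\mid x)],\qquad \mathcal L^{\rm loc}=\sum_c\mathbb E[-\log f(y_{B_c}\mid x_{B_c})].$$

Let $\nu_c(k)$ be the local posterior probability that exactly k samples of $B_c$ receive label c. For real $\lambda$, let $k_c(\lambda)$ be the smallest maximizer of $\log\nu_c(k)+\lambda k$. The tilted local accuracy is $\mathcal A(\lambda)=N^{-1}\sum_c\mathbb E\,k_c(\lambda)$.

**Theorem 1 (Support locality).** *For every model of Sec. 3.1 and every C and N,*

$$-\log(e\sqrt N)\le\mathcal L^{\rm loc}-\mathcal L^*\le N\log(1+Np_{\max}).\tag{2}$$

*Moreover, with $\varepsilon_N=\log(1+Np_{\max})+3$, for every $\lambda>0$,*

$$\mathcal A(-\lambda)-\frac{\varepsilon_N}{\lambda}\le\mathrm{Acc}^*_N\le\mathcal A(\lambda)+\frac{\varepsilon_N}{\lambda}.\tag{3}$$

The left side of Eq. 2 says that mixing in the other classes essentially never hurts. The right side limits how much it can help, and its leading constant is sharp (Appendix A.2). For uniform classes at $N=C\log C$, the error is about $\log\log C$ nats per sample, whereas a label carries $\log C$ nats.

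### 3.3 Information-Based Criterion

Now let $C\to\infty$, with uniform classes and i.i.d. parameters $\theta_c$. Write $x=(z,v)$. Here z is the frozen classifier's output, whose law depends only on the class. The feature $v\sim h(\cdot\mid\theta_y)$ carries the class-specific shift. Given $(y,\theta)$, the two are independent.

Let $\pi(c\mid z)=\Pr(y=c\mid z)$. Write $h(v_S)$ for the joint density of features from one class, with the parameter integrated out. For features $v_1,v_2,\dots$ of one class, define

$$\ell=-\log_C\pi(y\mid z),\qquad \iota_k=\log_C\frac{h(v_k\mid v_1,\dots,v_{k-1})}{h(v_k)}.\tag{4}$$

Thus $\ell$ is the information that the frozen classifier lacks, and $\iota_k$ is the information supplied by $k-1$ labeled samples. We make three assumptions.

**(A1) Labeled learning curve.** There is a scale $m\to\infty$ with $\log m=o(\log C)$, and a continuous, strictly increasing $\psi$ with $\psi(0)=0$, such that for every $s>0$,

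$$\frac1m\sum_{k\le sm}\mathbb E\,|\iota_k-\psi(k/m)|\to0 .$$

**(A2) Frozen loss profile.** The law of $\ell$ given $y=b$ converges in Wasserstein-1 distance, uniformly in b, to a law on $[0,1]$ with distribution function F and quantile function Q.

**(A3) No persistent confusion.** For some $\gamma\in(0,1]$ with $F(\gamma-)>0$, we have $\mathbb E[\pi(c\mid z)\mid y=b]\le C^{-\gamma}$ for all $c\ne b$ and all large C.

Every profile other than the point mass at 1 can occur. To obtain F, draw $U\sim F$ and let z be a random list of $\lceil C^U\rceil$ classes containing y.

**Theorem 2 (Optimal learning curve).** *Assume (A1)–(A3), and let $N/(Cm)\to t\in(0,\infty)$. If*

$$\phi_t(q)=\int_0^q\big[\psi(tu)-Q(u)\big]\,du\tag{5}$$

*has a unique maximizer $q^*(t)$ on $[0,1]$, then*

$$\mathrm{Acc}^*_N\to q^*(t).$$

*The maximizer is unique for all but countably many t.*

To interpret Eq. 5, label a class from its easiest sample to its hardest. The sample at quantile u costs $Q(u)$ and receives $\psi(tu)$ from those before it. The optimal rule stops where the cumulative balance is largest, even if it must pass through a deficit first.

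The profile F can be computed from calibrated unlabeled predictions, because $\Pr(\ell\le u)=\mathbb E\sum_c\pi(c\mid z)\mathbf 1\{\pi(c\mid z)\ge C^{-u}\}$.

### 3.4 Global Statistics and Gaussian Prototypes

Let $v=g+\theta_y+\text{noise}$ in $\mathbb R^D$. The vector g is a global shift, $\theta_c\sim\mathcal N(0,\tau^2I)$, and the noise is $\mathcal N(0,I)$. Assume

$$m:=\frac{2\log C}{D\tau^4}\to\infty,\qquad \log m=o(\log C),\qquad m\tau^2\to\alpha\in[0,\infty).\tag{6}$$

**Theorem 3 (Gaussian prototypes).** *Under Eq. 6, assumption (A1) holds with $\psi(s)=s/(1+\alpha s)$. Under the remaining hypotheses of Theorem 2, the known-g optimum $q^*(t)$ is attained by a rule that sees the features only through $v_i-\bar v$, where $\bar v$ is the global mean. If the N samples were labeled, the optimal accuracy on a new sample would tend to $F(\psi(t))$, provided F is continuous at $\psi(t)$.*

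### 3.5 Efficient Prediction Using Class-Specific Statistics

Take the Gaussian model with $g=0$, and write $n=N/C$. Suppose that for some fixed $\beta>0$, $\Pr(\pi(b\mid z)\ge\beta\mid y=b)\ge\beta$ for all b.

**Algorithm 1.** Given levels $0<u_1\le\dots\le u_R$ and a margin $\delta>0$, do the following for each class c.

1. Form the seed set $\{i:\pi(c\mid z_i)\ge\beta\}$. Let A consist of the seeds whose feature has inner product at least $\beta nD\tau^2/4$ with the sum of the other seeds' features.
2. For $r=1,\dots,R$, add to A, simultaneously, all $i\notin A$ with $\pi(c\mid z_i)\ge C^{-u_r}$ and $h(v_i\mid v_A)/h(v_i)\ge C^{u_r+\delta}$.
3. If $|A|\le2n$, assign label c to A.

Conflicts and unassigned samples are resolved arbitrarily. The test in step 2 uses A only through its size and its prototype, so the running time is $O(RNCD)$.

**Theorem 4 (Prototype self-training).** *Assume Eq. 6, (A2), (A3) and $N/(Cm)\to t$. Let $q^{\rm st}(t)$ be the smallest positive solution of*

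$$q=F(\psi(tq)-).\tag{7}$$

*For every $\epsilon>0$, some fixed levels and margin give Algorithm 1 accuracy at least $q^{\rm st}(t)-\epsilon-o(1)$. If Eq. 7 has only one positive solution, then $q^{\rm st}(t)=q^*(t)$.*

## 4 ANALYTICAL COMPARISONS

### 4.1 Main Results

Consider a frozen classifier that reports the true label with probability $a\in(0,1)$ and a uniformly random wrong label otherwise. Then $Q=0$ on $(0,a]$ and $Q=1$ on $(a,1]$. The function $\phi_t$ increases on $[0,a]$ and is strictly convex on $[a,1]$. For every shift family satisfying (A1), Theorem 2 therefore gives

$$\mathrm{Acc}^*_N\to\begin{cases}a,&\int_a^1\psi(tu)\,du<1-a,\\[2pt] 1,&\int_a^1\psi(tu)\,du>1-a.\end{cases}\tag{8}$$

Below the threshold, no method improves on the frozen classifier. Above it, almost every label is recoverable. Table 1 evaluates this threshold for Gaussian prototypes. As $a\to0$, its constant agrees with the clustering prediction of Lesieur et al. (2016).

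Table 1: Support needed for accuracy tending to one, with $\alpha=0$.

| Setting | Support N | Status |
|---|---|---|
| Labeled samples | $2\,C\log C/(D\tau^4)$ | sharp |
| Unlabeled, optimal rule | $\frac{4}{1+a}\,C\log C/(D\tau^4)$ | sharp |
| Unlabeled, Algorithm 1 | $\frac{2}{a}\,C\log C/(D\tau^4)$ | sufficient |

Missing labels cost less than a factor of two here, however small a is. A similar bound holds for any profile F when $\alpha=0$. If $F(t)\ge q$ and $t'>2t/q$, then for every $q'<q$,

$$\phi_{t'}(q)-\phi_{t'}(q')\ge(q-q')(t'q/2-t)>0 .$$

Reaching accuracy q without labels thus costs at most a factor $2/q$ in samples.

### 4.2 Reliability of the Coverage Threshold

Coverage is neither necessary nor sufficient. Take $D=C$ in Table 1. If $\tau$ is chosen so that $m=\log\log C$, accuracy tends to one at $N=2C\log\log C$, while about $C/\log^2C$ classes are still absent. If $m=\log^2C$, no method exceeds $a+o(1)$ even at $N=C\log^2C$, long after every class has appeared. The threshold has order $CH_C$ exactly when $D\tau^4$ has order one.

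### 4.3 Analysis of Switching

Eq. 8 describes a setting in which one switch away from the frozen classifier is optimal. Other profiles give gradual improvement. Let $\alpha=0$, and take the list classifier with $F(u)=a+(1-a)u$. Then Eq. 7 has one positive solution, equal to $a/(1-(1-a)t)$ for $t<1$ and to 1 for $t\ge1$. Class-specific statistics help at every $t>0$, and Algorithm 1 approaches the optimum throughout.

### 4.4 Scope of the Results

The shift law is known to the learner. This strengthens the converse and is an assumption for achievability. Theorem 1 allows class imbalance and any N, but Eq. 3 determines accuracy only when $\mathcal A(-\lambda)$ and $\mathcal A(\lambda)$ are close for some $\lambda\gg\varepsilon_N$. Theorem 2 requires balanced classes, conditional independence of z and v, and $N/C=C^{o(1)}$. Its errors decay only logarithmically in C, and we make no numerical claim about existing benchmarks. We do not show that the gap between $q^{\rm st}$ and $q^*$ is computationally necessary.

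## 5 CONCLUSION

What can be inferred about the labels of a class is determined, up to a small error, by that class's own samples. This reduction gives the optimal learning curve of many-class adaptation. The support needed for class-specific statistics depends on how quickly samples of a class become informative and on how much information the frozen classifier lacks.

## REFERENCES

Anonymous. EXACT: Estimation–support asymmetry in test-time adaptation. Submission to ICLR 2027, 2026.

J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.

V. Castelli and T. Cover. The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Trans. Inf. Theory*, 1996.

C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, and T. Liu. Info-clustering: A mathematical theory for data clustering. *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, 2016.

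J. Chen and Y. Yang. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677, 2026.

B. Even, C. Giraud, and N. Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378, 2024.

D. Z. Lee, F. Pernice, A. Rajaraman, and I. Zadik. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723, 2025.

V. Leger and R. Couillet. Asymptotic Bayes risk of semi-supervised learning with uncertain labeling. arXiv:2403.17767, 2024.

M. Lelarge and L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792, 2019.

T. Lesieur et al. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. In *Allerton Conference*, 2016.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

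C. Méasson, A. Montanari, and R. Urbanke. Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inf. Theory*, 2008.

R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.

Z. Zhou, M. Yang, S.-Y. Tian, K.-Y. Yu, L.-Z. Guo, and Y.-F. Li. On the learnability of test-time adaptation: A recovery complexity perspective. arXiv:2605.28057, 2026.

## TECHNICAL APPENDICES

Appendices A.1–A.2 prove Theorem 1, and A.3–A.4 prove Theorem 2. Appendices A.5 and A.6 prove Theorems 3 and 4.

## A THEORETICAL ANALYSIS

### A.1 Decoupling the Classes

Let P be the model law of $(x,y)$. To handle recentering later, we let the data follow any law $\tilde P$ with $\mathrm{KL}(\tilde P\|P)\le\kappa<\infty$. Posteriors are always computed from the model. Let $\Xi_b$ be the tuple $x_{B_b}$ in order of arrival, with the indices discarded, and let $\Xi=(\Xi_b)_b$.

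**Proposition 1 (Decoupling).** *Let $(x,y)\sim\tilde P$, and generate $(\theta',y')$ from $(x,y)$ by any kernel. Let d be the expected KL divergence of this kernel from the posterior of $(\theta,y)$ given x. Let $d'=\mathrm{KL}(\mathrm{Law}(\theta')\|\Pi)$, and assume $d,d'<\infty$. Put $r=\prod_bf(\Xi_b)/f(x)$ and $\Delta=\mathbb E\log r$. Then*

$$\Delta\le\kappa+N\log(1+Np_{\max}),\tag{9}$$

$$\sum_b\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y'_{B_b}\mid\Xi_b)\,\big\|\,f(\cdot\mid\Xi_b)\big)\le\Delta+d+(C-1)d'+\kappa+\log(e\sqrt N).\tag{10}$$

*Proof.* Let $f_0(x_S)=\sum_cf(x_S,(c,\dots,c))$. By independence of the parameters, $f(x_S,u)$ factors over the level sets of u. Dropping the requirement that different level sets have different labels gives

$$\prod_bf(\Xi_b)\le\sum_{\mathcal P}\prod_{S\in\mathcal P}f_0(x_S),$$

where $\mathcal P$ ranges over all partitions of $[N]$. The right side does not involve y, and $\int f_0(x_S)=\sum_cp_c^{|S|}\le p_{\max}^{|S|-1}$. Hence

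$$\mathbb E_P\,r\le\sum_{\mathcal P}p_{\max}^{N-|\mathcal P|}\le(1+Np_{\max})^N.$$

For the last step, insert the indices one at a time. Each opens a block, with weight 1, or joins one of fewer than N blocks, with weight $p_{\max}$. The Donsker–Varadhan inequality $\mathbb E_{\tilde P}\log r\le\kappa+\log\mathbb E_Pr$ proves Eq. 9.

Next, let $\chi$ be the density of $\mathrm{Law}(\Xi)$ with respect to the product of its marginals. Then $\mathbb E\log\chi$ is at most the divergence of $\mathrm{Law}(\Xi)$ from any product law. Under P, the law of $\Xi$ is a product law with independent Poisson$(Np_b)$ lengths, conditioned on total length N. That event has probability $e^{-N}N^N/N!\ge1/(e\sqrt N)$. Therefore

$$\mathbb E\log\chi\le\kappa+\log(e\sqrt N).\tag{11}$$

We use three more kinds of density:

- $\rho$ is the density of the kernel with respect to the posterior given x.
- $\rho_b$ is the density of $\mathrm{Law}(\theta',y'_{B_b}\mid\Xi_b)$ with respect to the local posterior of parameters and labels, namely $\Pi(d\theta)\prod_{i\in B_b}p_{u_i}h(x_i\mid\theta_{u_i})/f(\Xi_b)$.
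- $\zeta(\theta)$ and $\zeta_b(\theta\mid\Xi_b)$ are the densities of $\mathrm{Law}(\theta')$ and $\mathrm{Law}(\theta'\mid\Xi_b)$ with respect to $\Pi$.

These exist because $d<\infty$. Define

$$Y=\frac{\prod_b\rho_b}{\rho\;r\;\zeta(\theta')^{C-1}\;\chi(\Xi)}.$$

Condition on $(x,y)$. The factor $1/\rho$ replaces the kernel by the posterior. The factor $1/r$ replaces its normalizer $f(x)$ by $\prod_bf(\Xi_b)$. For fixed $\theta$, the sum over labelings then factors over the sets $B_b$, and the bth factor is $\zeta_b(\theta\mid\Xi_b)$. Thus

$$\mathbb E[Y\mid x,y]\le\frac1{\chi(\Xi)}\int_{\zeta>0}\zeta(\theta)^{1-C}\prod_b\zeta_b(\theta\mid\Xi_b)\,\Pi(d\theta).$$

The factor $1/\chi$ replaces the law of $\Xi$ by the product of its marginals, and $\mathbb E\,\zeta_b(\theta\mid\Xi_b)=\zeta(\theta)$. So $\mathbb EY\le\int\zeta\,d\Pi=1$, and $\mathbb E\log Y\le0$.

The logarithm of each factor in the denominator of Y has an integrable positive part. We may therefore rearrange to get

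$$\sum_b\mathbb E\log\rho_b\le d+\Delta+(C-1)d'+\mathbb E\log\chi .$$

Discarding $\theta'$ can only decrease each divergence on the left. Eq. 11 now gives Eq. 10. □

### A.2 Proof of Theorem 1

**Log-loss.** Since $f(x,y)=\prod_bf(x_{B_b},y_{B_b})$, we have $\mathcal L^{\rm loc}-\mathcal L^*=\Delta$ when $\tilde P=P$. Eq. 9 gives the upper bound. For the lower bound, draw $(\theta',y')$ from the posterior. Then $d=d'=\kappa=0$, and the left side of Eq. 10 is nonnegative.

**Accuracy.** Let $k'_b=|\{i\in B_b:y'_i=b\}|$, and let $\mathcal K$ denote the left side of Eq. 10. Cross-entropy equals divergence plus entropy, and $k'_b$ takes at most $N_b+1\le2^{N_b}$ values. Hence

$$\sum_b\mathbb E[-\log\nu_b(k'_b)]\le\mathcal K+N\log2 .$$

By the definition of $k_b(\lambda)$, we have $\lambda(k'_b-k_b(\lambda))\le-\log\nu_b(k'_b)$ for every real $\lambda$. So

$$\lambda\Big(\frac1N\sum_b\mathbb Ek'_b-\mathcal A(\lambda)\Big)\le\frac{\mathcal K}N+\log2.\tag{12}$$

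For the lower bound in Eq. 3, predict with a posterior sample. Then $d=0$, and $d'\le\kappa$ by data processing. Eq. 12 at $-\lambda$ shows that the accuracy under $\tilde P$ is at least

$$\mathcal A(-\lambda)-\frac{\varepsilon_N+(C+1)\kappa/N}{\lambda},\tag{13}$$

where $\mathcal A$ is averaged under $\tilde P$. Take $\kappa=0$.

For the upper bound, it suffices to consider a deterministic rule $\hat y(x)$. Let $U=\{i:\hat y_i=y_i\}$, and draw $(\theta',y')$ from the law of $(\theta,y)$ given $(x,U)$. Then $d=H(U\mid x)\le N\log2$ and $d'=0$. On U we have $y'_i=\hat y_i=y_i$, so $|U|\le\sum_bk'_b$. Eqs. 9, 10 and 12 give the bound, since $2N\log2+\log(e\sqrt N)\le3N$. □

**Sharpness.** Take uniform classes, $\theta_c$ uniform on $[C^3]$, $x_i=\theta_{y_i}$ and $N=C^2$. The parameters are distinct with probability at least $1-1/C$, so

$$\mathcal L^*\le H(\theta)+H(y\mid x,\theta)\le4C\log C.$$

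Put $j=\lfloor C/\log C\rfloor$. The event that $\theta_1,\dots,\theta_j$ all equal the value observed in class b gives $f(\Xi_b)\ge C^{-3j}(j/C)^{N_b}$. Since $f(x_{B_b},y_{B_b})\le C^{-N_b}$, we get $\mathcal L^{\rm loc}\ge N(\log j-3)$. The gap in Eq. 2 is thus $(1-o(1))N\log(1+N/C)$.

### A.3 The One-Class Problem

Assume the hypotheses of Theorem 2. Fix any sequence of classes b, and condition on $N_b=n$, where $n/m\to t$. Index these samples by $[n]$. The $z_j$ are i.i.d. and independent of the exchangeable sequence v. Define

$$\Lambda(S)=\log_C\frac{h(v_S)}{\prod_{j\in S}h(v_j)},\qquad\omega(S)=\sum_{c\ne b}\prod_{j\in S}\pi(c\mid z_j),\qquad\Psi(q)=\int_0^q\psi(tu)\,du.$$

If S is chosen independently of v, the chain rule and (A1) give

$$\mathbb E\,|\Lambda(S)-n\Psi(|S|/n)|=o(n).\tag{14}$$

We also need bounds for sets that depend on v. A *family* $\mathcal S$ is a collection of disjoint nonempty subsets of $[n]$. There are at most $(n+1)^n=C^{o(n)}$ families.

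**Proposition 2 (Uniform information bounds).**

*(i) Fix an ordering of $[n]$ that is independent of v, with ranks $\mathrm{rk}(j)$. There is a random variable $\xi\ge0$ with $\mathbb E\xi=o(n)$ such that, for all families,*

$$\sum_{T\in\mathcal S}\Lambda(T)\le\sum_{j\in\bigcup\mathcal S}\psi(t\,\mathrm{rk}(j)/n)+\xi .$$

*(ii) For fixed K, uniformly over families whose sets have at most K elements, $\sum_{T\in\mathcal S}\Lambda(T)\le o_P(n)$.*

*(iii) Uniformly over families, $\sum_{T\in\mathcal S}\log_C\omega(T)\le|\mathcal S|-\sum_{j\in\bigcup\mathcal S}(\ell_j\vee\gamma)+o_P(n)$.*

*Proof.* (i) By exchangeability, we may use the natural order. Put

$$Y_{\mathcal S}=\prod_{T\in\mathcal S}\prod_{j\in T}\frac{h(v_j\mid v_{T\cap[j-1]})}{h(v_j\mid v_{[j-1]})}.$$

The factor with index j has conditional mean at most 1 given $v_{[j-1]}$, so $\mathbb EY_{\mathcal S}\le1$. Also, $\log_CY_{\mathcal S}=\sum_T\Lambda(T)-\sum_{j\in\bigcup\mathcal S}\iota_j$. Take

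$$\xi=\log_C\sum_{\mathcal S}Y_{\mathcal S}+\sum_{j\le n}|\iota_j-\psi(tj/n)|.$$

The empty family shows that $\xi\ge0$. Jensen's inequality and (A1) give $\mathbb E\xi=o(n)$.

(ii) Let $\mathcal S$ maximize the sum among such families. Take an independent uniform ordering, and let J consist of its first $\lceil\delta n\rceil$ indices. Apply (i) to those $T\in\mathcal S$ with $T\subseteq J$ and $\Lambda(T)>\psi(2t\delta)|T|$. For large n, this gives

$$\sum_{T\in\mathcal S,\ T\subseteq J}\big(\Lambda(T)-\psi(2t\delta)|T|\big)_+\le\xi .$$

Given v, each T lies in J with probability at least $(\delta/2)^K$. Hence

$$\mathbb E\sum_{T\in\mathcal S}\Lambda(T)\le n\psi(2t\delta)+(2/\delta)^K\,o(n).$$

The maximum is nonnegative and $\psi(0+)=0$, so letting $\delta\to0$ proves (ii).

(iii) For $c\ne b$, the quotient $\pi(c\mid z)/\pi(b\mid z)$ is a likelihood ratio. With (A3), this gives

$$\mathbb E\big[\pi(c\mid z_j)C^{\ell_j\vee\gamma}\big]\le\mathbb E\frac{\pi(c\mid z_j)}{\pi(b\mid z_j)}+C^\gamma\,\mathbb E\,\pi(c\mid z_j)\le2 .$$

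By independence, $\prod_{T\in\mathcal S}\omega(T)\,C^{-1+\sum_{j\in T}(\ell_j\vee\gamma)}$ has mean at most $2^n$. Sum over families and apply Markov's inequality. □

**Proposition 3 (Concentration of the local posterior).** *For every $\epsilon>0$ there is $\eta>0$, not depending on the sequences b and n, such that with probability tending to one, $\nu_b(k)\le C^{-\eta n}$ for all k with $|k/n-q^*|\ge\epsilon$.*

*Proof.* The local posterior is proportional to

$$w(u)=\prod_j\pi(u_j\mid z_j)\prod_cC^{\Lambda(u^{-1}(c))}.$$

Let $W=\sum_uw(u)$ and $\phi^*=\phi_t(q^*)$. By (A2), the empirical quantile function of $\ell_1,\dots,\ell_n$ converges to Q in $L^1$, in probability.

*Step 1: the total weight.* Let S contain the $\lfloor q^*n\rfloor$ indices with smallest $\ell_j$. Draw $\tilde u_j\sim\pi(\cdot\mid z_j)$ independently. Let u equal b on S and $\tilde u$ elsewhere. Summing only over labelings that equal b on S gives

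$$W\ge C^{-\sum_{j\in S}\ell_j}\;\mathbb E_{\tilde u}\,C^{\sum_c\Lambda(u^{-1}(c))}.$$

By (A3), two of the $\tilde u_j$ share a label other than b with probability at most $n^2C^{-\gamma}\to0$. Singletons have $\Lambda=0$. The set $u^{-1}(b)$ contains S and is independent of v. By Eq. 14, the exponent inside the expectation is therefore at least $n\Psi(q^*)-o(n)$ with probability tending to one. So, with probability tending to one, this event has conditional probability at least 1/2 given $(z,v)$. Thus

$$\log_CW\ge n\phi^*-o_P(n).\tag{15}$$

*Step 2: the weight of a pattern.* The *pattern* of u consists of $S=u^{-1}(b)$ and the partition $\mathcal P$ of $[n]\setminus S$ induced by the other labels. There are $C^{o(n)}$ patterns. The labelings with a given pattern have total weight at most $C^{nV}$, where

$$nV=\Lambda(S)-\sum_{j\in S}\ell_j+\sum_{T\in\mathcal P}\big[\Lambda(T)+\log_C\omega(T)\big].$$

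Fix K, and let U be the union of the blocks of $\mathcal P$ with more than K elements. For the small blocks, use Proposition 2(ii) and $\omega\le1$. For the large blocks, use Proposition 2(iii). Uniformly over patterns,

$$nV\le\Lambda(S)-\sum_{j\in S}\ell_j+\sum_{T\in\mathcal P,\,T\subseteq U}\Lambda(T)-\sum_{j\in U}(\ell_j\vee\gamma)+\frac nK+o_P(n).\tag{16}$$

Fix R. Sort the samples by $\ell_j$, and split them into R consecutive bins whose sizes differ by at most one. For $A\subseteq[n]$, let $\rho_A$ be the step function whose value on $((r-1)/R,r/R]$ is the fraction of bin r that lies in A.

Apply Proposition 2(i) to each of the $R!$ orderings of the bins. These depend only on z. For a family with union A, use the ordering in which $\rho_A$ decreases. Writing $\rho_A^\downarrow$ for the decreasing rearrangement, we get, uniformly over families,

$$\frac1n\sum_{T\in\mathcal S}\Lambda(T)\le\int_0^1\rho_A^\downarrow(u)\,\psi(tu)\,du+\frac{\psi(t)}R+o_P(1).$$

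By the layer-cake formula, the integral equals $\int_0^1\Psi(|\{\rho_A>s\}|)\,ds$. Since Q is monotone with values in $[0,1]$, we also have, uniformly in A,

$$\frac1n\sum_{j\in A}\ell_j\ge\int_0^1\rho_A\,Q-\frac1R-o_P(1).$$

The same bound holds with $\ell_j\vee\gamma$ and $Q\vee\gamma$.

Put $E_s=\{\rho_S>s\}$ and $E'_s=\{\rho_U>1-s\}$. These sets are disjoint because $\rho_S+\rho_U\le1$. If their measures are q and q′, then $\int_{E_s}Q+\int_{E'_s}(Q\vee\gamma)$ is at least $\int_0^{q+q'}Q$. It is also at least $\int_0^{q'}(Q\vee\gamma)$. Define

$$\Phi(q,q')=\Psi(q)+\Psi(q')-\max\Big\{\int_0^{q+q'}Q,\ \int_0^{q'}(Q\vee\gamma)\Big\}.$$

Eq. 16 now yields

$$V\le\int_0^1\Phi(|E_s|,|E'_s|)\,ds+\frac1K+\frac{2+2\psi(t)}R+o_P(1).\tag{17}$$

*Step 3: the maximizer.* The function $\Psi$ is strictly convex with $\Psi(0)=0$. Hence $\Phi(q,q')\le\phi_t(q+q')\le\phi^*$, and equality throughout requires $qq'=0$ and $q+q'=q^*$. The case $q=0$, $q'=q^*>0$ is excluded, because $Q<\gamma$ near 0 by (A3). So $\Phi$ can equal $\phi^*$ only at $(q^*,0)$. By compactness, there is $\eta>0$ such that $\Phi\le\phi^*-9\eta/\epsilon$ whenever $|q-q^*|\ge\epsilon/2$.

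Suppose $||S|/n-q^*|\ge\epsilon$. Since $\int_0^1|E_s|\,ds=|S|/n+o(1)$, the set of s with $||E_s|-q^*|\ge\epsilon/2$ has measure at least $\epsilon/3$. The integral in Eq. 17 is then at most $\phi^*-3\eta$. For large K and R, we obtain $V\le\phi^*-2\eta+o_P(1)$. Sum over these patterns and divide by W, using Eq. 15. □

### A.4 Proof of Theorem 2

Fix $\epsilon$, take $\eta$ from Proposition 3, and set $\lambda=(\eta/2)\log C$. Some k has $\nu_b(k)\ge1/(N_b+1)$, so

$$\log\nu_b(k_b(\pm\lambda))\ge-\lambda N_b-\log(N_b+1).$$

Also, $N_b/m\to t$ in $L^2$. Proposition 3 therefore gives $|k_b(\pm\lambda)/N_b-q^*|<\epsilon$ with probability tending to one, uniformly in b. Hence $|\mathcal A(\pm\lambda)-q^*|\le\epsilon+o(1)$. Since $\varepsilon_N=o(\log C)$, Eq. 3 proves convergence.

For $t<t'$, the difference $\phi_{t'}-\phi_t$ is strictly increasing. Every maximizer at t is thus at most every maximizer at t′. The intervals spanned by the maximizers have disjoint interiors, so only countably many are nondegenerate. □

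**Robustness.** Suppose $\tilde P$ has the same label law as P and $\kappa=o(m\log C)$. Then posterior sampling still has accuracy at least $q^*-o(1)$.

To see this, note that under P the classes are independent given y. The divergences between the two laws of $\Xi_b$ therefore sum to at most $\kappa=o(C)$. By Pinsker's inequality, the average total variation distance tends to zero. So $\mathcal A(-\lambda)\ge q^*-\epsilon-o(1)$ under $\tilde P$ as well. The error term in Eq. 13 vanishes because $C\kappa/N=o(\log C)$.

### A.5 Proof of Theorem 3

**The labeled learning curve.** Take $g=0$. After k samples, the predictive law of the next feature is Gaussian, with variance $1+\tau^2/(1+k\tau^2)$ per coordinate. This variance equals $(1+\tau^2)(1-d_k)$, where

$$d_k=\frac{k\tau^4}{(1+k\tau^2)(1+\tau^2)}\le\tau^2\to0 .$$

Let U and V be the new feature standardized under the marginal and predictive laws. Both are standard Gaussian vectors, with coordinatewise correlation $\sqrt{1-d_k}$. The vectors $U+V$ and $U-V$ are independent, so

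$$\iota_{k+1}\log C=-\frac D2\log(1-d_k)+\frac{\|U\|^2-\|V\|^2}2=-\frac D2\log(1-d_k)+\sqrt{d_k}\,\langle G,G'\rangle,\tag{18}$$

where G and G′ are independent standard Gaussian vectors. Uniformly for $k=O(m)$, the mean is $(\psi(k/m)+o(1))\log C$ and the variance is $Dd_k=O(\log C)$. This proves (A1).

**Recentering.** Put $n=N/C$ and $\sigma^2=1+n\tau^2$. Run the $g=0$ posterior sampler on $\tilde v_i=v_i-\bar v+\sigma G/\sqrt N$, where G is one fresh standard Gaussian vector. We bound the divergence $\kappa$ of these data from the $g=0$ model.

Condition on y and fix a coordinate. The model covariance is $\Sigma=I+\tau^2\sum_c\mathbf 1_{B_c}\mathbf 1_{B_c}^\top$. Let $e=\mathbf 1/\sqrt N$ and $w_i=1+\tau^2N_{y_i}\ge1$. Then

$$e^\top\Sigma e=\operatorname{avg}_iw_i=:\bar w,\qquad e^\top\Sigma^{-1}e=\operatorname{avg}_iw_i^{-1}=:J.$$

The projection orthogonal to e has the same law in both experiments. Given this projection, the component along e is $\mathcal N(\mu,1/J)$ in the model, with $\mathbb E\mu^2=\bar w-1/J$. For $\tilde v$, it is $\mathcal N(0,\sigma^2)$. The divergence per coordinate is thus

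$$\tfrac12\big[\sigma^2J-1-\log(\sigma^2J)\big]+\tfrac12\big[\bar wJ-1\big].$$

Each bracket is at most $\operatorname{avg}_i(w_i-\sigma^2)^2$. For the first, use convexity and $s-1-\log s\le(s-1)^2/s$ at $s=\sigma^2/w_i$. For the second, use $\bar wJ-1=\frac12\operatorname{avg}_{i,j}(w_i-w_j)^2/(w_iw_j)$. Therefore

$$\kappa\le D\tau^4\,\mathbb E(N_{y_1}-n)^2\le D\tau^4(n+1)=O(\log C),$$

and the robustness statement of Appendix A.4 applies.

**Labeled data.** The posterior of a new label is proportional to $s_c=\pi(c\mid z)\,h(v\mid v_{B_c})/h(v)$. By Eq. 18, $\log_Cs_y=\psi(t)-\ell+o_P(1)$. Also, $\mathbb E\sum_{c\ne y}s_c\le1$. So the Bayes rule is correct on the event $\ell<\psi(t)-\delta$, except with vanishing probability.

Conversely, given the training data, $(y,z,v)$ has density $s_yf(z,v)$. Every rule therefore satisfies $\Pr(\hat y=y,\ s_y\le C^{-\delta})\le C^{-\delta}$. Letting $\delta\to0$ gives the limit $F(\psi(t))$. □

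### A.6 Proof of Theorem 4

**Choice of levels.** The map $M(q)=F(\psi(tq)-)$ is nondecreasing and left-continuous, and $M(q)\ge F(0)\ge\beta$ for $q>0$. Its iterates from $F(0)$ therefore increase to its smallest positive fixed point, $q^{\rm st}$.

Consider finite nondecreasing sequences of positive continuity points of F with $u_1<\psi(t\beta)$ and $u_{r+1}<\psi(tF(u_r))$. Let $\bar q$ be the supremum of their final values $F(u_R)$. Each sequence can be extended by any continuity point in the nonempty interval $[u_R,\psi(tF(u_R)))$. By left-continuity, $\bar q\ge M(\bar q)$, and hence $\bar q\ge q^{\rm st}$. Choose a sequence with $F(u_R)\ge q^{\rm st}-\epsilon$. Choose $\delta$ so that all its strict inequalities have slack at least $3\delta$.

Fix a class c, and define

$$I_0=\{i\in B_c:\pi(c\mid z_i)\ge\beta\},\qquad I_r=\{i\in B_c:\ell_i\le u_r\}.$$

These sets are nested for large C and depend only on $(y,z)$. With high probability, $|I_0|\ge(\beta-o(1))n$ and $|I_r|=(F(u_r)+o(1))n$. We show that, with probability tending to one uniformly in c, the algorithm produces exactly these sets. Recall that $n=C^{o(1)}$.

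**Seeds.** Since $\mathbb E\,\pi(c\mid z)=1/C$, the number of seeds is binomial with mean at most $n/\beta$. It is at most $2n/\beta$ with high probability. By (A3) and $\sum_b\mathbb E[\pi(c\mid z)\mid y=b]=1$, two seeds share a class other than c with probability at most $n^2\beta^{-2}C^{-\gamma}\to0$.

Condition on $(y,z)$ outside these bad events. The inner product in step 1 has mean at least $\beta nD\tau^2/2$ for seeds in $I_0$, and mean zero for the others. It is a sum of D independent products of Gaussians with variances $O(1)$ and $O(n)$. By Bernstein's inequality, each test errs with probability at most

$$2\exp\big(-\Omega(\min\{nD\tau^4,\ \sqrt n\,D\tau^2\})\big)=C^{-\Omega(1)}.$$

A union bound shows that step 1 returns $I_0$.

**Rounds.** Evaluate the tests of round r with $A=I_{r-1}$. For $i\in I_r\setminus I_{r-1}$, the base-C logarithm of the ratio has the law of $\iota_{|I_{r-1}|+1}$. Its mean is at least $u_r+2\delta$ for large C. By Eq. 18 and Bernstein's inequality, the test fails with probability $C^{-\Omega(1)}$.

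For $i\notin B_c$, the ratio has mean one given $(y,z)$, so the test passes with probability at most $C^{-u_r-\delta}$. The expected number of indices with $\pi(c\mid z_i)\ge C^{-u_r}$ is at most $nC^{u_r}$. A false addition therefore has probability at most $nC^{-\delta}\to0$. By induction, the final set is $I_R$.

In expectation, only $o(C)$ classes deviate from these sets. By step 3, each of them assigns at most 2n labels. The accuracy is thus at least $F(u_R)-o(1)$.

**Optimality.** Let q maximize $\phi_t$. Since $Q=0$ on $(0,F(0)]$, we have $q\ge F(0)>0$. If $M(q)>q$, then $Q(u)<\psi(tu)$ just to the right of q. If $M(q)<q$, then $Q(u)>\psi(tu)$ just to the left of q. Both contradict maximality, so q solves Eq. 7. When the positive solution is unique, the maximizer is unique and equals $q^{\rm st}(t)$. □
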